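# Greedy Solutions to Two Cases of the Noah's Ark Problem: A Short Proof by Exchanging Closest Relatives

Claude

*Autonomous unpublished manuscript*

**Abstract.**—The Noah's Ark Problem asks how to divide a budget among taxa, whose extinctions are independent, so as to maximize the expected surviving phylogenetic diversity. Hartmann and Steel (2006) proved that a greedy algorithm is optimal if all taxa cost the same and conservation multiplies every extinction probability by the same factor. We give a proof that consists of one swap: if an optimal set omits the next greedy choice, that taxon can replace its closest relative among the members not yet chosen. No strong exchange inequality, counting within clades, or greedoid theory is needed. Moving money between the same two taxa proves their second theorem, which allows unequal costs provided that the tree is ultrametric and each taxon's survival probability equals the fraction of its cost that is paid. [Biodiversity conservation; exchange argument; greedy algorithm; Noah's Ark Problem; phylogenetic diversity.]

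When only some taxa can be protected, the value of protecting one depends on the prospects of its relatives. The Noah's Ark Problem (NAP) of Weitzman (1998) captures this dependence by combining phylogenetic diversity (Faith, 1992) with survival probabilities and costs. Steel (2005) and Pardi and Goldman (2005) showed that greedy selection is optimal when costs are equal and exactly the selected taxa survive. The main theorem of Hartmann and Steel (2006), Theorem 1 below, extends this to uncertain survival, provided that conservation reduces all extinction probabilities in the same proportion. Their Theorem 2 treats unequal costs on an ultrametric tree, when funding raises survival probabilities linearly from 0 to 1.

The proofs of Theorem 1 known to us all establish something stronger first. Hartmann and Steel prove a strong exchange inequality for any two sets of different sizes, and finish with an argument from greedoid theory. Alternatively, the objective can be written as a sum of concave functions of the numbers of conserved taxa in the clades. Such sums satisfy the exchange axiom of discrete convex analysis (Murota, 2003). Grinberg and Liber (2026, Corollary 1.4) recently used determinants over a valued field to show that their maximizers form a strong greedoid, which also implies Theorem 1.

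Here we prove the theorem directly, by comparing two paths in the tree. The ingredients have precedents. Pardi and Goldman (2007) weighted edges by their probability of loss, and Equation (3) below is essentially the HEDGE formula of Steel et al. (2007). Hartmann and Steel themselves choose a closest relative in proving their Theorem 2, and Grinberg and Petrov (2021) use nearest points in a related ultrametric problem. Closest in method are Schestag and Weller (2026), who combine reweighted edges with an exchange at a lowest common ancestor for a different problem, on ultrametric level-1 networks.

Our contribution is the observation that this swap alone proves Theorem 1, on any tree and with uncertain survival. As a result, the two scenarios that Hartmann and Steel treated by different methods follow from one idea. No outside result is used in the proofs.

## Phylogenetic Diversity

Let $\mathcal T$ be a finite rooted tree, not necessarily binary, whose leaves form the set $X$ of taxa. Edge $i$ has length $\lambda_i\ge0$, and $C_i$ is the set of taxa below it. An edge is lost if all taxa in $C_i$ become extinct, and the phylogenetic diversity (*PD*) is the total length of the edges that are not lost. The tree is *ultrametric* if all leaves are equally far from the root. We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$.

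Let $g$ be a taxon and $A$ a nonempty set of other taxa. Walk from $g$ toward the root, and stop at the first vertex $v$ that has a descendant $z$ in $A$. We call $z$ a *closest relative* of $g$ in $A$, and $v$ their *fork* (Figure 1). By construction, **no edge between $v$ and $g$ has a member of $A$ below it.**

```
        root
          |
          v
         / \
        g   z
```

FIGURE 1. The three paths used in the proofs. Members of $A$ may branch off above $v$, at $v$, or between $v$ and $z$, but not strictly between $v$ and $g$.

## The Noah's Ark Problem

Taxa survive independently. Taxon $j$ survives with probability $a_j$, which rises to $b_j\ge a_j$ if it is conserved at cost $c_j>0$. Write $F(S)=\mathbb E(PD\mid S)$ for the expected *PD* when the set $S$ is conserved. The NAP is to maximize $F(S)$ subject to $\sum_{j\in S}c_j\le B$, where $B\ge0$ is the budget.

Define the *exposed length* of edge $i$ as its length times its probability of being lost:

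$$
\ell_i(S)=\lambda_i\prod_{j\in C_i-S}(1-a_j)\prod_{j\in C_i\cap S}(1-b_j). \tag{1}
$$

Then $F(S)=\sum_i\bigl(\lambda_i-\ell_i(S)\bigr)$. In both scenarios below there is a constant $\kappa\in[0,1]$ such that

$$
1-b_j=\kappa(1-a_j)\qquad\text{for all } j\in X. \tag{2}
$$

Conserving a further taxon $j\notin S$ therefore multiplies the exposed lengths on the path from the root to $j$ by $\kappa$, and changes no others. If $d_S(j)$ denotes the sum of $\ell_i(S)$ along that path, it follows that

$$
F(S+j)-F(S)=(1-\kappa)\,d_S(j). \tag{3}
$$

Taxa may also be funded in part. An *allocation* pays a fraction $x_j\in[0,1]$ of the cost of each taxon, subject to $\sum_j c_jx_j\le B$, and $j$ then survives with probability $a_j+x_j(b_j-a_j)$. We call $j$ *funded* if $x_j>0$. When discussing allocations we assume $B<\sum_jc_j$, since otherwise every taxon can be conserved. Extra spending never lowers the expected *PD*, so some optimal allocation spends exactly $B$.

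## Scenario 1: Equal Costs and a Common Reduction in Extinction Risk

**Theorem 1** (Hartmann and Steel, 2006). *Suppose that every taxon costs $c$ and that Equation (2) holds. Let $m=\min\{|X|,\lfloor B/c\rfloor\}$. Starting from $G=\emptyset$, repeatedly add to $G$ a taxon $g\notin G$ that maximizes $F(G+g)$, until $|G|=m$. However ties are broken, the result is an optimal solution of the NAP. Conversely, every optimal set of size $m$ can be obtained in this way.*

*Proof.* By Equation (3), adding a taxon never lowers $F$, so some optimal set has size $m$. We show by induction that $G$ always lies in such a set. This is clear for $G=\emptyset$.

Suppose that $G\subsetneq S$, where $S$ is optimal of size $m$, and let $g$ be the next greedy choice. If $g\in S-G$, there is nothing to prove. Otherwise, let $z$ be a closest relative of $g$ in $S-G$, with fork $v$, and put $R=S-z$.

Enlarging $G$ to $R$ leaves the exposed lengths between $v$ and $g$ unchanged, and can only reduce those between $v$ and $z$. The edges above $v$ are common to both paths. Hence

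$$
d_R(g)-d_R(z)\;\ge\;d_G(g)-d_G(z).
$$

Multiplying by $1-\kappa$ and using Equation (3) gives

$$
F(R+g)-F(S)\;\ge\;F(G+g)-F(G+z)\;\ge\;0, \tag{4}
$$

where the last inequality holds because $g$ is a greedy choice. Thus $R+g$ is an optimal set of size $m$ containing $G+g$, which completes the induction.

For the converse, fix an optimal set $S$ of size $m$. Its optimality forces equality throughout (4), so $z$ is also a greedy choice. Hence, as long as $G\subsetneq S$, the algorithm can make its next choice within $S$. ∎

### Spending the Remainder of the Budget

Hartmann and Steel give any leftover money to one further taxon. We check that giving it to the next greedy choice is optimal among all allocations.

As Weitzman (1998) showed, at most one taxon needs to be partly funded. Indeed, suppose that two are, and move an amount $\mu$, of either sign, from one to the other. Their extinction probabilities change linearly in opposite directions, so the loss probability of every edge is concave in $\mu$. The expected *PD* is therefore convex in $\mu$ and attains its maximum at an end of the feasible interval. There one of the two fractions is 0 or 1, and the step can be repeated.

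Now write $B=(m+\theta)c$ with $0\le\theta<1$. An allocation that spends $B$ and has at most one partly funded taxon has value

$$
(1-\theta)F(S)+\theta F(S+j)
$$

for some $S$ of size $m$ and some $j\notin S$. By Theorem 1 for sizes $m$ and $m+1$, the greedy algorithm maximizes both terms at once.

## Scenario 2: Unequal Costs on an Ultrametric Tree

When costs differ, we choose $z$ in the same way and move money from $z$ to $g$.

**Theorem 2** (Hartmann and Steel, 2006). *Suppose that $\mathcal T$ is ultrametric, that $a_j=0$ and $b_j=1$ for all $j$, and that partial funding is allowed. Starting from $G=\emptyset$, repeatedly fund and add to $G$ a taxon $g\notin G$ that maximizes $(F(G+g)-F(G))/c_g$, until the budget is spent. Fund each in full except the last, which receives what remains. However ties are broken, the result is optimal among all allocations.*

*Conversely, if the pendant edges have positive length, every optimal allocation with at most one partly funded taxon can be obtained in this way.*

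*Proof.* Here $\kappa=0$, so a greedy choice maximizes $d_G(g)/c_g$. Also, $\ell_i(G)=0$ if a member of $G$ lies below $i$, and $\ell_i(G)=\lambda_i$ otherwise.

*The transfer.* Let $x$ be an allocation that funds a set $G$ in full, and let $g$ be a greedy choice for $G$ with $x_g<1$. Suppose that some taxa outside $G+g$ are funded, and let $z$ be a closest relative of $g$ among them, with fork $v$. Let $L_0$, $L_g$ and $L_z$ be the sums of $\ell_i(G)$ from the root to $v$, from $v$ to $g$, and from $v$ to $z$. Since $g$ is a greedy choice,

$$
\frac{L_0+L_g}{c_g}\ge\frac{L_0+L_z}{c_z}. \tag{5}
$$

If $L_0>0$, no member of $G$ lies below $v$. Ultrametricity then gives $L_g=L_z$, and so $c_g\le c_z$. Thus $L_g/c_g\ge L_z/c_z$, whether or not $L_0=0$.

Move money from $z$ to $g$ until $x_g=1$ or $x_z=0$, and let $\mu>0$ be the amount moved. This affects only those edges of the three paths that have no member of $G$ below them.

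- The path from $v$ to $g$ gains expected length exactly $\mu L_g/c_g$, since no taxon other than $g$ is funded below its affected edges.
- The path from $v$ to $z$ loses at most $\mu L_z/c_z$, since the survival probability of $z$ falls by $\mu/c_z$.
- The path above $v$ loses nothing. This is clear if $L_0=0$. Otherwise $c_g\le c_z$, and the probability $(1-x_g)(1-x_z)$ that both taxa die does not rise: it becomes either 0 or $1-x_g-x_zc_z/c_g\le1-x_g-x_z$.

The expected *PD* therefore increases by at least

$$
\mu\left(\frac{L_g}{c_g}-\frac{L_z}{c_z}\right)\ge0. \tag{6}
$$

*Optimality.* Continue the given greedy run, ignoring the budget, until it has ordered all of $X$. The optimal allocations that spend exactly $B$ form a nonempty compact set. Let $x$ be its lexicographically greatest member in this order, let $g$ be the first taxon with $x_g<1$, and let $G$ consist of the earlier taxa. If any later taxon were funded, the transfer would give a lexicographically greater optimal allocation. So none is, and $x$ is the greedy allocation.

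*The converse.* Let $x$ be optimal with at most one partly funded taxon, and let $W$ be the set it funds in full. Since pendant edges have positive length, $x$ spends exactly $B$. Whenever the transfer applies to $x$, optimality forces equality in (6). This gives equality in (5), either because $L_0=0$ or because $L_g=L_z>0$ and hence $c_g=c_z$. So $z$ is also a greedy choice.

While $G\subsetneq W$, a greedy choice outside $W$ can therefore be replaced by a funded one. If that is the partly funded taxon, a second replacement gives a member of $W$. Once $G=W$, the same argument shows that the partly funded taxon, if there is one, is a greedy choice. ∎

### Pendant Edges of Length Zero

Hartmann and Steel assert the converse within their proof, without mentioning positive lengths, but some such hypothesis is needed. Attach two taxa of costs 1 and 2 by edges of length zero below a common edge of length 1, and let $B=2$. Funding only the more expensive taxon is optimal, but it is not greedy. The optimality of the greedy algorithm itself needs no such hypothesis.

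## Remarks

The original proof of Theorem 1 expands an inequality among four sets edge by edge, reduces it to a comparison of taxon counts, and finds a path from the root on which every count compares favorably. It then relates optimal sets of consecutive sizes. The proof above omits these steps and works with a single budget. It uses three facts: a taxon's gain is a sum along its path, each term changes only when a taxon below that edge is conserved, and the term can then only decrease. It does not yield the strong exchange inequality, which is of independent interest.

The same three facts hold for any function $\sum_i\phi_i(|S\cap C_i|)$ with each $\phi_i$ concave: replace $(1-\kappa)\ell_i(S)$ by $\phi_i(n+1)-\phi_i(n)$, where $n=|S\cap C_i|$. The proof thus shows that the greedy sets are exactly the maximizers of each size for this whole class. Grinberg and Liber (2026) obtain much more structure for the class. They also mention a combinatorial proof of their greedoid corollary, which we have not seen and cannot compare with ours.

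For Theorem 2, the idea of diverting funds from a closest relative is due to Hartmann and Steel. The simplification here is that the estimate (6) and the lexicographic choice replace their separate case analysis of ties. They also allow a direct comparison with every fractional allocation.

## Appendix 1

### Exponentially Diminishing Returns on Expenditure

Hartmann and Steel (2006, Theorem 3) solve one nonlinear variant of the NAP by transforming it into an instance of Scenario 1 on a larger tree. The swap gives the optimality of the greedy algorithm without this transformation.

**Theorem 3.** *Suppose that money is spent in whole units of size $\delta>0$, and that spending $q$ on taxon $j$ gives it survival probability $1-k^{q}(1-a_j)$, where $k\in[0,1]$ is the same for all taxa and $0^0=1$. Then it is optimal to assign the $\lfloor B/\delta\rfloor$ available units one at a time, each to a taxon for which it raises the expected PD most.*

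*Proof.* Record an expenditure as a multiset of taxa, with one copy of $j$ for each unit it receives. Every further copy of $j$ multiplies the exposed lengths on its path by $\kappa=k^{\delta}$ and changes no others. Equation (3) therefore holds for every $j$, including those already funded. The induction in the proof of Theorem 1 now applies word for word, with $m=\lfloor B/\delta\rfloor$ and with sizes, inclusions, sums and differences read for multisets. ∎
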